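# Finite-Energy Discrimination of Quantum Channels That Agree on the Vacuum

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well two finite-dimensional quantum channels can be discriminated when the total mean input energy is fixed and the number $n$ of calls grows. We assume that the channels agree on zero-energy inputs, since otherwise discrimination is free. Our converse bounds also assume that the pair is *regular*. This holds whenever the alternative channel has a full-rank Choi state, and for all distinct qubit-input channels with finite max-relative entropy.

First, we show that zero-energy calls let the discriminator approximately seize the part of the environment that such calls populate. Second, for regular pairs with energy budget $\mathcal E$ under the null hypothesis and type I error at most $\varepsilon$, the optimal adaptive type II error is $\Theta(n^{-k})$ with $k=\lfloor\kappa\mathcal E/(1-\varepsilon)\rfloor$, except possibly at the jumps of $k$. The constant $\kappa$ has a closed single-letter formula. Third, for regular pairs the amortized relative entropy at energy $E$ per call is $(\kappa+o(1))E\ln(1/E)$ as $E\to0$. This determines the low-energy Stein exponent, and also the Chernoff exponent if regularity and the energy constraint hold for both hypotheses. For generalized amplitude damping channels, amortization increases the leading coefficient by an arbitrarily large factor.

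## I. Introduction

Wilde, Berta, Hirche, and Kaur introduced the amortized channel divergence to limit the power of adaptive channel discrimination [1]. Without constraints, the amortized relative entropy is now known to equal both the Stein exponent [2] and the regularized channel relative entropy [3]. For almost every pair of channels, no finite block length attains the regularization [4].

Reference [1] also formulated discrimination under a mean energy constraint, and solved the Stein problem when the alternative is a replacer channel. For general pairs, a computable converse comes from the Belavkin–Staszewski divergence [5]. These results concern an energy budget proportional to the number of calls.

Energy and calls are different resources, however, because a call on the vacuum costs nothing. If the two channels act identically on the vacuum, such a call also reveals nothing by itself. We ask whether an unlimited supply of these calls is useful, and what a fixed amount of energy can achieve with their help.

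Quantum illumination suggests that they are useful. Lloyd showed that spreading one entangled photon over many modes suppresses false alarms [6]. Pannu, Helmy, and El Gamal combined this effect with sequential detection to obtain vanishing error at finite energy in a target-finding model [7]. The Stein exponent of Gaussian illumination likewise has a logarithmic enhancement at low brightness [8, 9]. Related cost measures have been studied for absorbing objects [10], interaction-free discrimination [11], and unitary or contraction oracles [12]. We are not aware of a sharp law at fixed energy for noisy channels without special structure.

In this paper we prove such a law. To state the constant, suppose that the Hamiltonian $H$ has a unique zero-energy state $|0\rangle$, which both $\mathcal N$ and $\mathcal M$ map to $\tau$. Consider the linear map
$$O_{\mathcal N}:|a\rangle\mapsto\mathcal N(|a\rangle\langle0|)\,\tau^{-1/2}$$
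from excited inputs to Hilbert–Schmidt operators, and define $O_{\mathcal M}$ in the same way. For regular pairs (Definition 2),
$$\kappa=\big\|(I-O_{\mathcal M}O_{\mathcal M}^\dagger)^{-1/2}(O_{\mathcal N}-O_{\mathcal M})H^{-1/2}\big\|^2 .$$
With the budget imposed under $\mathcal N$, each amount $(1-\varepsilon)/\kappa$ of energy then buys one factor of $1/n$ in the type II error, and a fractional remainder buys no further decay (Theorem 10). The same constant gives the leading low-energy term of the amortized relative entropy and of the Stein exponent (Theorem 11). This term is therefore single-letter even when amortization does not collapse.

The main tool for achievability is Theorem 4, which needs no regularity. By hiding its input among vacuum decoys, the discriminator can recover part of the channel's environment. The proof adapts the convex split argument of Anshu, Devabathini, and Jain [13], and the circuit resembles those used for error filtration and superposed trajectories [14, 15]. We then use the Gram matrix method of Belovs and Yolcu [12]. The converses use an analytic family of dilations, together with Julia's lemma and the three-lines theorem. The latter is a familiar tool for entropy inequalities [16].

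Sections II and III fix the notation and the settings. Section IV introduces $\kappa$ and shows how to seize the environment. Section V contains the converse bounds, Section VI the main theorems, and Section VII examples. Section VIII lists open questions.

## II. Notation

### A. Setup

All systems are finite-dimensional and all logarithms are natural. The norm $\|\cdot\|$ of an operator is the operator norm, and powers of positive operators are taken on their supports. Identity factors are often omitted. The *components* of a map $V:A\to B\otimes K$ are the operators $(I_B\otimes\langle i|)V$, for an orthonormal basis $\{|i\rangle\}$ of $K$. A Stinespring isometry is *minimal* if its components, which are Kraus operators, are linearly independent.

The input system carries a Hamiltonian $H\ge0$. We write $A=A_0\oplus A_1$ with $A_0=\ker H$, and assume that both summands are nonzero. We call $A_0$ the *vacuum*; it may be degenerate. The corresponding projections are $P_0$ and $P_1$, and $h$ is the least positive eigenvalue of $H$. Operators defined on $A_0$ or $A_1$ are extended by zero to $A$.

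Throughout, $\mathcal N$ and $\mathcal M$ are channels from $A$ to $B$ that **agree on the vacuum**. This means that they have the same restriction $\mathcal T$ to operators on $A_0$. If the restrictions differed, the errors would decay exponentially at zero energy.

### B. Quantum entropies

We write $D(\rho\|\sigma)$ for the quantum relative entropy. The energy-constrained channel divergence and its amortized version are [1]
$$D_{H,E}(\mathcal N\|\mathcal M)=\sup_{\psi}D(\mathcal N(\psi_{RA})\|\mathcal M(\psi_{RA})),$$
$$D^{\mathcal A}_{H,E}(\mathcal N\|\mathcal M)=\sup_{\rho,\sigma}\big[D(\mathcal N(\rho_{RA})\|\mathcal M(\sigma_{RA}))-D(\rho_{RA}\|\sigma_{RA})\big].$$
Here $R$ is arbitrary, $\psi$ is pure, $D(\rho\|\sigma)$ is finite, and every input has mean energy at most $E$.

## III. Settings for energy-constrained discrimination

### A. Protocols

A protocol makes $n$ calls to the unknown channel. Between calls it applies arbitrary channels to the output and a quantum memory. A final measurement accepts or rejects the null hypothesis $\mathcal N$. The type I error $\alpha$ is the probability of rejecting under $\mathcal N$, and the type II error $\beta$ is the probability of accepting under $\mathcal M$.

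Let $\rho_i$ be the state of the $i$th input under $\mathcal N$. The *null energy* of the protocol is
$$\mathcal E_{\mathcal N}=\sum_{i=1}^n\operatorname{Tr}[H\rho_i].$$
We define $\mathcal E_{\mathcal M}$ in the same way under $\mathcal M$. A protocol *stops* by sending vacuum inputs to all remaining calls.

### B. Fixed total energy

For $\varepsilon\in(0,1)$ and $\mathcal E>0$, let $\beta_n(\varepsilon,\mathcal E)$ be the infimum of $\beta$ over $n$-call protocols with $\alpha\le\varepsilon$ and $\mathcal E_{\mathcal N}\le\mathcal E$. This is the constraint of [1, Section III F] with energy $\mathcal E/n$ per call.

### C. Fixed energy per call – Stein and Chernoff

The *one-sided* constraint is $\mathcal E_{\mathcal N}\le nE$. The *two-sided* constraint also requires $\mathcal E_{\mathcal M}\le nE$.

Under either constraint, the Stein exponents $\underline\zeta(\varepsilon,E)$ and $\overline\zeta(\varepsilon,E)$ are the lower and upper limits, as $n\to\infty$, of the supremum of $-\frac1n\ln\beta$ subject to $\alpha\le\varepsilon$. The Chernoff exponents $\underline\xi(E)$ and $\overline\xi(E)$ are the corresponding limits for $-\frac1n\ln\frac{\alpha+\beta}2$ under the two-sided constraint.

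## IV. The coherent part of a quantum channel

### A. Definition and properties

Fix a minimal Stinespring isometry $V_0:A_0\to B\otimes K$ of $\mathcal T$. Let $\mathcal X$ be any channel that restricts to $\mathcal T$, and let $V_{\mathcal X}$ be a minimal Stinespring isometry of $\mathcal X$. The restriction of $V_{\mathcal X}$ to $A_0$ dilates $\mathcal T$. We may therefore write its environment as $K\oplus L_{\mathcal X}$, in such a way that
$$V_{\mathcal X}=(V_0+O_{\mathcal X})\oplus J_{\mathcal X},\qquad O_{\mathcal X}:A_1\to B\otimes K,\quad J_{\mathcal X}:A_1\to B\otimes L_{\mathcal X}.$$
Since $V_{\mathcal X}$ is an isometry,
$$V_0^\dagger O_{\mathcal X}=0,\qquad O_{\mathcal X}^\dagger O_{\mathcal X}+J_{\mathcal X}^\dagger J_{\mathcal X}=P_1. \tag{1}$$

We call $O_{\mathcal X}$ the *coherent part* of $\mathcal X$. It is determined by the relation $\mathcal X(|a\rangle\langle a_0|)=\operatorname{Tr}_K[O_{\mathcal X}|a\rangle\langle a_0|V_0^\dagger]$ for $a\in A_1$ and $a_0\in A_0$. For a nondegenerate vacuum, identifying $V_0|0\rangle$ with $\tau^{1/2}$ gives the formula in the introduction. Put $\Delta=O_{\mathcal N}-O_{\mathcal M}$.

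**Definition 1.** We set
$$\kappa=\kappa(\mathcal N\|\mathcal M)=\sup_{u,v\in A_1,\ u\ne0}\frac{\|O_{\mathcal N}u-O_{\mathcal M}v\|^2-\|u-v\|^2}{\langle u|H|u\rangle}\in[0,\infty]. \tag{2}$$

This is an amortized squared distance per unit energy. It is positive exactly when $\Delta\ne0$.

**Definition 2.** The pair $(\mathcal N,\mathcal M)$ is *regular* if at least one of the following holds:

(a) The Choi state of $\mathcal M$ has full rank.

(b) We have $\dim A_1=1$ and $\mathcal N\ne\mathcal M$, and the support of the Choi state of $\mathcal N$ is contained in that of $\mathcal M$.

The support condition in (b) says that the max-relative entropy of the channels is finite. When it fails, the Stein exponent is infinite for every $E>0$.

**Lemma 3.** *Let $(\mathcal N,\mathcal M)$ be regular.*

1. *For every operator $Z$ on $A_1$, there are maps $Y_1:L_{\mathcal M}\to K$ and $Y_2:L_{\mathcal M}\to L_{\mathcal N}$, depending linearly on $Z$, such that $\Delta Z=Y_1J_{\mathcal M}$ and $J_{\mathcal N}Z=Y_2J_{\mathcal M}$.*
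2. *We have $\|O_{\mathcal M}\|<1$ and*
$$\kappa=\|H^{-1/2}\Gamma H^{-1/2}\|,\qquad\text{where }\ \Gamma=\Delta^\dagger(I-O_{\mathcal M}O_{\mathcal M}^\dagger)^{-1}\Delta. \tag{3}$$
*In particular, $\Gamma\le\kappa H$.*

*Proof.* The components of $J_{\mathcal M}$ are linearly independent; let $\mathcal J$ be their span. Since the components of $V_0$ are also linearly independent, $\mathcal J$ consists of exactly those operators in the Kraus span of $\mathcal M$ that vanish on $A_0$.

In case (a), $\mathcal J$ therefore contains every operator from $A_1$ to $B$. In case (b), the Kraus span of $\mathcal N$ lies in that of $\mathcal M$, so $\mathcal J$ contains the components of $\Delta$ and $J_{\mathcal N}$. Moreover, $Z$ is then a scalar. The first claim follows in both cases.

The map $J_{\mathcal M}$ is injective. This is clear in case (a). In case (b), $J_{\mathcal M}=0$ would force $\Delta=0$ and $J_{\mathcal N}=0$, and hence $\mathcal N=\mathcal M$. Thus $\|O_{\mathcal M}\|<1$ by (1).

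The numerator in (2) is therefore strictly concave in $v$. Put $d=u-v$ and $f=O_{\mathcal N}u-O_{\mathcal M}v$. The maximizer is characterized by
$$O_{\mathcal M}^\dagger f=d,\quad\text{that is,}\quad v=\Xi u,\qquad \Xi=(I-O_{\mathcal M}^\dagger O_{\mathcal M})^{-1}(I-O_{\mathcal M}^\dagger O_{\mathcal N}). \tag{4}$$
Since $f=\Delta u+O_{\mathcal M}d$, at the maximizer we have $(I-O_{\mathcal M}O_{\mathcal M}^\dagger)f=\Delta u$. Hence
$$\|f\|^2-\|d\|^2=\langle f|(I-O_{\mathcal M}O_{\mathcal M}^\dagger)|f\rangle=\langle u|\Gamma|u\rangle, \tag{5}$$
which proves (3). ∎

### B. Seizing the environment

For the environment-seizable channels of [1], one suitable call retrieves a state that programs the channel. Here we use many vacuum calls to retrieve part of the *output* of a Stinespring isometry, on an arbitrary input.

Let $K_+=K\oplus\mathbb C|\bot\rangle$, and define a channel from $A$ to $BK_+$ by
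$$\widetilde{\mathcal X}(\rho)=(V_0+O_{\mathcal X})\rho(V_0+O_{\mathcal X})^\dagger+\operatorname{Tr}_{L_{\mathcal X}}[J_{\mathcal X}\rho J_{\mathcal X}^\dagger]\otimes|\bot\rangle\langle\bot|.$$
It hands over the environment when the latter lies in $K$, and raises the flag $\bot$ otherwise. Discarding $K_+$ gives back $\mathcal X$. The next theorem reverses this degradation at no cost in energy.

**Theorem 4.** *There are a constant $c_0$ and superchannels $\Theta_m$, $m\ge1$, depending only on $\mathcal T$ and on the decomposition $A=A_0\oplus A_1$, such that the following hold for every channel $\mathcal X$ restricting to $\mathcal T$.*

1. *The channels $\Theta_m(\mathcal X^{\otimes m})$ and $\widetilde{\mathcal X}$ have Stinespring isometries at distance at most $\sqrt{c_0/m}$.*
2. *On input $\rho$, the $m$ calls to $\mathcal X$ use total mean energy $\operatorname{Tr}[H\rho]$.*

*Proof.* **The circuit.** Place the input in slot $1$. Fill each of the other slots with half of a maximally entangled state on two copies of $A_0$. Prepare a control register in $m^{-1/2}\sum_j|j\rangle$, and swap slots $1$ and $j$ conditioned on its value. Apply $\mathcal X^{\otimes m}$, and undo the controlled swap on the outputs. The swaps commute with the total Hamiltonian, which proves the second claim.

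Each decoy produces a pure state $|\omega\rangle$ shared between the discriminator and $K$. Its marginal $\omega$ on $K$ is positive definite, because $V_0$ is minimal. The net effect of the circuit is to apply $V_{\mathcal X}$ to the input, and then to apply to its environment the isometry
$$S:\ x\mapsto\frac1{\sqrt m}\sum_{j=1}^m|j\rangle\otimes\pi_j\big(x\otimes|\omega\rangle^{\otimes(m-1)}\big).$$
Here $\pi_j$ swaps the *environment* slots $1$ and $j$. Let $C$ denote the control register together with the discriminator's shares of the decoys.

**Decoupling.** We first study $S$ with $K_+$ as the environment. Let $d=\dim K_+$, and let $\Phi$ be maximally entangled on $RK_+$, where $R$ is a copy of $K_+$. Write $P_K$ for the projection onto $K$, and set
$$\Phi^0=\frac1d\big(P_K\otimes\omega+|\bot\bot\rangle\langle\bot\bot|\big).$$
The marginal of $S|\Phi\rangle$ on $RK_+^{\otimes m}$ is the first of the two states
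$$\rho=\frac1m\sum_j\Phi_{Rj}\otimes\omega^{\otimes(\ne j)},\qquad \sigma=\frac1m\sum_j\Phi^0_{Rj}\otimes\omega^{\otimes(\ne j)}.$$

Let $P=I_R\otimes P_K$ and $\Lambda=(I-P/2)(\Phi-\Phi^0)P$. We have $(I-P)(\Phi-\Phi^0)(I-P)=0$, and both $P\Phi P$ and $P\Phi^0P$ have marginal $P_K/d$ on $R$. It follows that
$$\Phi-\Phi^0=\Lambda+\Lambda^\dagger,\qquad \operatorname{Tr}_{K_+}\Lambda=0,\qquad \Lambda=\Lambda(P_K\otimes P_K).$$
Put $G_j=d\,\Lambda_{Rj}\,\omega_j^{-1}$ and $G=\frac1m\sum_jG_j$. Projecting $R$ onto $K$ turns $\sigma$ into $d^{-1}P_K\otimes\omega^{\otimes m}$, so $G_j\sigma=\Lambda_{Rj}\otimes\omega^{\otimes(\ne j)}$. Consequently,
$$\rho-\sigma=G\sigma+\sigma G^\dagger,\qquad \operatorname{Tr}[G\sigma G^\dagger]=\frac{c}{m},\qquad c=d\operatorname{Tr}[\Lambda\omega^{-1}\Lambda^\dagger].$$
The cross terms $\operatorname{Tr}[G_j\sigma G_l^\dagger]$, $j\ne l$, vanish because $\operatorname{Tr}_{K_+}\Lambda=0$.

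Let a measurement $\{Q_x\}$ give distributions $p$ and $q$ on $\rho$ and $\sigma$. By the Cauchy–Schwarz inequality, $(p_x-q_x)^2\le4q_x\operatorname{Tr}[Q_xG\sigma G^\dagger]$. Hence $\sum_x(\sqrt{p_x}-\sqrt{q_x})^2\le4c/m$. Some measurement satisfies $\sum_x\sqrt{p_xq_x}=\|\sqrt\rho\sqrt\sigma\|_1$ [17], and so
$$2-2\|\sqrt\rho\sqrt\sigma\|_1\le4c/m. \tag{6}$$

**The decoder.** For a sufficiently large system $C'$, choose purifications $\gamma_0,\gamma_1\in C'\otimes K_+^{\otimes m}$ of $\omega^{\otimes m}$ and $\frac1m\sum_j|\bot\rangle\langle\bot|_j\otimes\omega^{\otimes(\ne j)}$, respectively. Define an isometry by
$$S_0x=x\otimes\gamma_0\quad(x\in K),\qquad S_0|\bot\rangle=|\bot\rangle\otimes\gamma_1 .$$
Then $S_0|\Phi\rangle$ purifies $\sigma$. By (6) and Uhlmann's theorem, some isometry $U:C\to K_+C'$ satisfies $\|(US-S_0)|\Phi\rangle\|^2\le4c/m$. Therefore $\|US-S_0\|^2\le4dc/m$. We complete $\Theta_m$ by applying $U$ and discarding $C'$.

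For the actual environment $K\oplus L_{\mathcal X}$, define the isometry
$$\iota:\ x\oplus y\mapsto x\otimes|0\rangle+|\bot\rangle\otimes y\ \in K_+\otimes(\mathbb C|0\rangle\oplus L_{\mathcal X}).$$
The actual version of $S$ is obtained from $(S\otimes I)\iota$ by dropping $|0\rangle$, or by moving $y$ into the unique slot marked $\bot$. This is an isometry on the environment alone. Thus $(US\otimes I)\iota V_{\mathcal X}$ dilates $\Theta_m(\mathcal X^{\otimes m})$. On the other hand, $(S_0\otimes I)\iota V_{\mathcal X}$ dilates $\widetilde{\mathcal X}$. The first claim follows with $c_0=4dc$. ∎

### C. Certifying the null hypothesis

We next construct the basic test from which all our protocols are built. We call it a *trial*. Regularity is not required.

**Proposition 5.** *Let $0<\kappa'<\kappa$. There are an integer $l$ and numbers $s>0$ and $\mathcal E_*<s/\kappa'$ with the following property. For every $m$, some protocol with $lm$ calls accepts with probability $s_m$ under $\mathcal N$ and $q_m$ under $\mathcal M$, and has null energy $\mathcal E_m$, where*
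$$s_m\to s,\qquad \mathcal E_m\to\mathcal E_*,\qquad q_m\le c_0l^2/m.$$

*Proof.* We first give a protocol for $\widetilde{\mathcal N}$ and $\widetilde{\mathcal M}$ that never accepts under $\widetilde{\mathcal M}$. It stops and rejects whenever the flag is raised. On the unflagged branch, its unnormalized state is a vector $x$ under $\widetilde{\mathcal N}$ and a vector $y$ under $\widetilde{\mathcal M}$. As in [12], we track their $2\times2$ Gram matrix $\mathsf G=\operatorname{Gr}(x,y)$. Pairs with the same Gram matrix are related by an isometry, after enlarging the memory if necessary. Initially $\mathsf G$ is the all-ones matrix $\mathsf J$.

Suppose that $u',v'\in A_1$ satisfy $\operatorname{Gr}(u',v')\le\mathsf G$. Choose memory vectors $x',y'$ with Gram matrix $\mathsf G-\operatorname{Gr}(u',v')$, a unit memory vector $r$, and a unit vector $a_0\in A_0$. Map $(x,y)$ isometrically to
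$$(r\otimes u'+x'\otimes a_0,\ \ r\otimes v'+y'\otimes a_0),$$
and call the channel. By (1), this costs null energy $\langle u'|H|u'\rangle$ and performs the update
$$\mathsf G\mapsto\mathsf G+\operatorname{Gr}(O_{\mathcal N}u',O_{\mathcal M}v')-\operatorname{Gr}(u',v'). \tag{7}$$
At the end we accept on the orthogonal complement of $y$. The acceptance probability is zero under $\widetilde{\mathcal M}$, and is $s(\mathsf G)=\det\mathsf G/\mathsf G_{22}$ under $\widetilde{\mathcal N}$.

Choose $u,v$ such that the numerator $g$ of (2) exceeds $\kappa'\langle u|H|u\rangle$. Put $\mathsf B=\operatorname{Gr}(O_{\mathcal N}u,O_{\mathcal M}v)-\operatorname{Gr}(u,v)$. Since $\det(\mathsf J+t\mathsf B)=tg+O(t^2)$, we can fix $t>0$ such that
$$\mathsf J+t\mathsf B>0,\qquad s(\mathsf J+t\mathsf B)>\kappa't\langle u|H|u\rangle.$$

Choose a unit vector $a\in A_1$ with $\Delta a\ne0$. For $0<\eta<1$, a first call with $u'=v'=\sqrt\eta\,a$ gives
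$$\mathsf G_0=(1-\eta)\mathsf J+\eta\operatorname{Gr}(O_{\mathcal N}a,O_{\mathcal M}a).$$
This matrix is positive definite, because the second term is positive on the kernel of $\mathsf J$. Fix $\eta$ so small that $\mathsf G_1=\mathsf G_0+t\mathsf B$ is positive definite and
$$s:=s(\mathsf G_1)>\kappa'\mathcal E_*,\qquad \mathcal E_*:=t\langle u|H|u\rangle+\eta\langle a|H|a\rangle .$$

The segment from $\mathsf G_0$ to $\mathsf G_1$ is uniformly positive definite. For large $T$, every point on it therefore dominates $(t/T)\operatorname{Gr}(u,v)$. By (7), we reach $\mathsf G_1$ with $T$ further calls, each with $(u',v')=\sqrt{t/T}\,(u,v)$. The protocol has $l=T+1$ calls and null energy $\mathcal E_*$.

Finally, replace each call by its simulation from Theorem 4. Under either hypothesis, the purified state changes by at most $l\sqrt{c_0/m}$ in norm at every stage. This gives the bound on $q_m$ and the convergence of $s_m$. The convergence of $\mathcal E_m$ follows from the second claim of Theorem 4. ∎

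## V. Converse bounds

In this section the pair $(\mathcal N,\mathcal M)$ is regular. Constants depend only on $\mathcal N$, $\mathcal M$, and $H$.

### A. An analytic family of dilations

For a scalar $\theta$, write $R_\theta=I_K\oplus\theta I_{L_{\mathcal N}}$.

**Lemma 6.** *There are maps $V(z):A\to B\otimes(K\oplus L_{\mathcal N})$ and $Y(z):K\oplus L_{\mathcal M}\to K\oplus L_{\mathcal N}$, analytic near the closed unit disc, and constants $\theta\in(0,1]$ and $c_1$, such that for $|z|\le1$,*
$$\|V(z)\|\le1,\qquad V(1)=V_{\mathcal N},\qquad V(1)^\dagger V'(1)=\Gamma, \tag{8}$$
$$V(z)=(I_B\otimes Y(z))V_{\mathcal M},\qquad \|R_\theta Y(z)\|^2\le1+c_1|z|^2. \tag{9}$$

*Proof.* With $\Xi$ from (4), define on $A_1$
$$X(z)=zI+(1-z)\Xi,\qquad F(z)=\big(O_{\mathcal M}X(z)+z\Delta\big)\oplus J_{\mathcal N}.$$
For $u\in A_1$, take $v,d,f$ as in (4). Then
$$X(z)u=v+zd,\qquad F(z)u=(O_{\mathcal M}v+zf)\oplus J_{\mathcal N}u.$$
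In $\|X(z)u\|^2-\|F(z)u\|^2$, the terms linear in $z$ and $\bar z$ cancel because $O_{\mathcal M}^\dagger f=d$. The coefficient of $|z|^2$ is $-\langle u|\Gamma|u\rangle$ by (5), and the expression vanishes at $z=1$ by (1). Therefore
$$X(z)^\dagger X(z)-F(z)^\dagger F(z)=(1-\bar zz)\Gamma. \tag{10}$$

We claim that $X(z)$ is invertible for $|z|\le1$. If $X(z)u=0$, then $F(z)u=0$ by (10). Thus $v=-zd=-zO_{\mathcal M}^\dagger f=O_{\mathcal M}^\dagger O_{\mathcal M}v$. Since $\|O_{\mathcal M}\|<1$, this gives $v=0$. For the same reason $\Xi$ is invertible, so $u=0$.

Now set
$$V(z)=V_0+F(z)X(z)^{-1}=\big(V_0+O_{\mathcal M}+z\Delta X(z)^{-1}\big)\oplus J_{\mathcal N}X(z)^{-1}.$$
Since $V_0^\dagger F(z)=0$, equation (10) gives $\|V(z)\|\le1$. Clearly $V(1)=V_{\mathcal N}$. Equation (10) is a polynomial identity in $z$ and $\bar z$, so we may substitute $\bar z=1$ while leaving $z$ free. This gives
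$$I-F(1)^\dagger F(z)X(z)^{-1}=(1-z)\Gamma X(z)^{-1}.$$
Differentiating at $z=1$ completes the proof of (8).

Lemma 3, applied to $Z=X(z)^{-1}$, gives the factorization in (9) with
$$Y(z)=\begin{pmatrix}I_K&zY_1(z)\\0&Y_2(z)\end{pmatrix},$$
where $Y_1$ and $Y_2$ are analytic near the closed disc. Choose $\theta$ such that $\theta^2\|Y_2(z)\|^2\le\frac12$ there, and put $b=|z|\,\|Y_1(z)\|$. Then
$$\|R_\theta Y(z)(x\oplus y)\|^2\le(\|x\|+b\|y\|)^2+\tfrac12\|y\|^2\le(1+2b^2)(\|x\|^2+\|y\|^2).$$
The second inequality uses $(\|x\|+b\|y\|)^2\le(1+2b^2)(\|x\|^2+\frac12\|y\|^2)$. We can take $c_1=2\max_{|z|\le1}\|Y_1(z)\|^2$. ∎

### B. A low-energy chain rule

**Proposition 7.** *There is a constant $c_2$ such that, for all $\delta\in(0,1]$ and all states $\rho_{RA},\sigma_{RA}$,*
$$D(\mathcal N(\rho)\|\mathcal M(\sigma))\le D(\rho\|\sigma)+\Big(\kappa\ln\frac1\delta+c_2\Big)\operatorname{Tr}[H\rho]+c_1\delta. \tag{11}$$
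*Consequently, every $n$-call protocol with $\mathcal E_{\mathcal N}\le nE$, where $0<E\le1$, satisfies*
$$(1-\alpha)\ln\frac1\beta\le n\Big(\kappa E\ln\frac1E+(c_1+c_2)E\Big)+\ln2. \tag{12}$$

The proof rests on the following lemma.

**Lemma 8.** *Let $\Psi(w)$ be a bipartite vector, analytic near the strip $0\le\operatorname{Re}w\le1$ and bounded on it. Suppose that $\Psi(0)$ purifies a state $\rho$ of the first system. Suppose also that, for all real $t$, we have $\|\Psi(it)\|\le1$ and the first marginal of $\Psi(1+it)$ is at most $\lambda\sigma$, where $\sigma$ is a state. Then*
$$D(\rho\|\sigma)\le\ln\lambda-2\operatorname{Re}\langle\Psi(0)|\Psi'(0)\rangle .$$

*Proof.* For Hermitian $G$ on the first system, put $f(w)=\langle\Psi(0)|e^{wG/2}|\Psi(w)\rangle$. Then $|f(it)|\le1$ and $|f(1+it)|^2\le\lambda\operatorname{Tr}[\sigma e^G]$. The three-lines theorem gives $|f(x)|^2\le(\lambda\operatorname{Tr}[\sigma e^G])^x$ for $x\in[0,1]$, with equality at $x=0$. Differentiating there yields
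$$\operatorname{Tr}[\rho G]-\ln\operatorname{Tr}[\sigma e^G]\le\ln\lambda-2\operatorname{Re}\langle\Psi(0)|\Psi'(0)\rangle .$$
By the classical variational formula for relative entropy, the right side bounds the relative entropy of the outcomes of every projective measurement. Apply this to $\Psi^{\otimes l}$ and divide by $l$. The claim follows because the regularized measured relative entropy equals $D(\rho\|\sigma)$ [18]. ∎

*Proof of Proposition 7.* We may assume that $D(\rho\|\sigma)$ is finite. Let $\Omega$ be an unnormalized maximally entangled vector on two copies of $RA$, and put
$$\chi(w)=\sigma^{w/2}\rho^{(1-w)/2}\,\Omega,\qquad \Psi(w)=R_{\theta^w}V(\delta^{w/2})\chi(w).$$
The vector $\chi(0)$ purifies $\rho$, and $\|\chi(it)\|\le1$. The marginal of $\chi(1+it)$ on $RA$ is at most $\sigma$. By (8) and (9), Lemma 8 applies to $\mathcal N(\rho)$ and $\mathcal M(\sigma)$ with $\lambda=1+c_1\delta$. The product rule gives
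$$-2\langle\Psi(0)|\Psi'(0)\rangle=D(\rho\|\sigma)+\ln\frac1\delta\operatorname{Tr}[\Gamma\rho]+2\ln\frac1\theta\operatorname{Tr}[J_{\mathcal N}^\dagger J_{\mathcal N}\rho].$$
Since $\Gamma\le\kappa H$ and $J_{\mathcal N}^\dagger J_{\mathcal N}\le H/h$, we obtain (11) with $c_2=(2/h)\ln(1/\theta)$.

For (12), sum (11) over the calls with $\delta=E$, using data processing between calls as in the meta-converse of [1]. The relative entropy of the final binary outcomes is at least $(1-\alpha)\ln(1/\beta)-\ln2$. ∎

### C. Converse at fixed total energy

With $E=\mathcal E/n$, the bound (12) limits the polynomial decay exponent to $\kappa\mathcal E/(1-\varepsilon)$. We now show that this limit can be rounded down to an integer.

**Proposition 9.** *Let $k\ge0$ be an integer. If $\liminf_n n^k\beta_n(\varepsilon,\mathcal E)=0$, then*
$$(k+1)(1-\varepsilon)\le\kappa\mathcal E .$$

*Proof.* Take admissible protocols, along a subsequence of $n$, whose type II errors $b_n$ satisfy $n^kb_n\to0$. By purification, we may assume that the initial state is pure, the operations between calls are isometries, and acceptance is given by a projection $Q$.

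Let $\phi_n$ be the final vector, including all environments, when each call is $V_{\mathcal M}$. Let $\psi_n(z)$ be the final vector when each call is replaced by $V(z)$. Lemma 6 and the product rule give, for $|z|\le1$,
$$\|\psi_n(z)\|\le1,\qquad \psi_n(z)=Y(z)^{\otimes n}\phi_n,\qquad \langle\psi_n(1)|\psi_n'(1)\rangle=\sum_i\operatorname{Tr}[\Gamma\rho_i]\le\kappa\mathcal E .$$

Fix an integer $r\ge1$. Let $\Pi$ project onto the subspace in which at most $r$ environment slots lie in $L_{\mathcal N}$, and put $P=Q\otimes\Pi$. In the state $\psi_n(1)$, the expected number of such slots is $\sum_i\operatorname{Tr}[J_{\mathcal N}^\dagger J_{\mathcal N}\rho_i]\le\mathcal E/h$. Markov's inequality gives
$$\langle\psi_n(1)|(I-P)|\psi_n(1)\rangle\le\varepsilon+\frac{\mathcal E}{hr}.$$

By (9), we have $\|\Pi Y(z)^{\otimes n}\|\le\theta^{-r}(1+c_1|z|^2)^{n/2}$. Since $Q$ does not act on the environments,
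$$\|P\psi_n(z)\|\le\theta^{-r}e^{c_1/2}\sqrt{b_n}\qquad\text{for }|z|=n^{-1/2}.$$
By Cauchy's estimate, the $j$th Taylor coefficient of $P\psi_n(z)$ at zero has norm at most $\theta^{-r}e^{c_1/2}\sqrt{n^jb_n}$. This tends to zero for $j\le k$.

Consider the scalar functions
$$g_n(z)=\langle\psi_n(1)|\big(P+z^{k+1}(I-P)\big)|\psi_n(z)\rangle .$$
They are bounded by $1$ on the disc, and their Taylor coefficients of orders $0,\dots,k$ tend to zero. Furthermore, $g_n(1)=1$ and
$$g_n'(1)\le a:=\kappa\mathcal E+(k+1)\Big(\varepsilon+\frac{\mathcal E}{hr}\Big).$$

Julia's lemma [19] states that a holomorphic self-map $g$ of the open disc, analytic at $1$ with $g(1)=1$, satisfies
$$\frac{|1-g(z)|^2}{1-|g(z)|^2}\le g'(1)\,\frac{|1-z|^2}{1-|z|^2}.$$
It applies to $g_n$ as soon as $|g_n(0)|<1$. For $0<x<1$, we obtain
$$\frac{1-|g_n(x)|}{1+|g_n(x)|}\le a\,\frac{1-x}{1+x}.$$

By Montel's theorem, a subsequence of the $g_n$ converges locally uniformly to a function $g$. This function vanishes to order at least $k+1$ at zero, so $|g(x)|\le x^{k+1}$ by the Schwarz lemma. Hence
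$$\frac{1-x^{k+1}}{1+x^{k+1}}\le a\,\frac{1-x}{1+x}.$$
Dividing by $1-x$ and letting $x\to1$ gives $k+1\le a$. Letting $r\to\infty$ proves the claim. ∎

## VI. Discrimination at finite and low energy

### A. Fixed total energy

**Theorem 10.** *Let $\mathcal N$ and $\mathcal M$ agree on the vacuum, and let $\varepsilon\in(0,1)$ and $\mathcal E>0$. Then $\beta_n(\varepsilon,\mathcal E)=O(n^{-k})$ for every integer $k$ with $0\le k<\kappa\mathcal E/(1-\varepsilon)$.*

*If the pair is regular and $\kappa\mathcal E/(1-\varepsilon)$ is not a positive integer, then*
$$\beta_n(\varepsilon,\mathcal E)=\Theta(n^{-k}),\qquad k=\Big\lfloor\frac{\kappa\mathcal E}{1-\varepsilon}\Big\rfloor .$$

*Proof.* The lower bound is Proposition 9. The upper bound is trivial for $k=0$, so let $k\ge1$. Choose $\kappa'<\kappa$ and $\gamma\in(1-\varepsilon,1)$ such that $\gamma k<\kappa'\mathcal E$. Take the trials from Proposition 5. Fix $T$ such that
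$$\gamma\Pr[\operatorname{Bin}(T,s)\ge k]>1-\varepsilon,$$
and put $m=\lfloor n/(lT)\rfloor$.

With probability $1-\gamma$, stop and reject. Otherwise, run at most $T$ independent trials. Stop and accept as soon as $k$ of them have accepted, and reject if this does not happen.

For large $n$, the type I error is below $\varepsilon$. Conditioned on starting, the expected number of trials under $\mathcal N$ is at most $k/s_m$. Whether a trial is run depends only on earlier outcomes, so the null energy is at most $\gamma k\mathcal E_m/s_m$. This is below $\mathcal E$ for large $n$. Finally, the type II error is at most $\binom Tkq_m^k=O(n^{-k})$. ∎

In particular, for a regular pair with $\kappa>0$, the type II error can tend to zero above the energy $(1-\varepsilon)/\kappa$ and cannot do so below it. The protocol also has bounded energy under the alternative, since $\mathcal E_{\mathcal M}\le lT\|H\|$. That bound need not be below $\mathcal E$.

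### B. Stein and Chernoff bounds

**Theorem 11.** *Let $\mathcal N$ and $\mathcal M$ agree on the vacuum and form a regular pair. Then*
$$\lim_{E\to0}\frac{D^{\mathcal A}_{H,E}(\mathcal N\|\mathcal M)}{E\ln(1/E)}=\kappa. \tag{13}$$
*For every $\varepsilon\in(0,1)$, under either the one-sided or the two-sided constraint,*
$$\lim_{E\to0}\frac{\underline\zeta(\varepsilon,E)}{E\ln(1/E)}=\lim_{E\to0}\frac{\overline\zeta(\varepsilon,E)}{E\ln(1/E)}=\frac{\kappa}{1-\varepsilon}. \tag{14}$$
*If $(\mathcal M,\mathcal N)$ is also regular, then under the two-sided constraint,*
$$\lim_{E\to0}\frac{\underline\xi(E)}{E\ln(1/E)}=\lim_{E\to0}\frac{\overline\xi(E)}{E\ln(1/E)}=\min\{\kappa(\mathcal N\|\mathcal M),\kappa(\mathcal M\|\mathcal N)\}. \tag{15}$$

*Proof.* The upper bound in (13) is (11) with $\delta=E$, and the upper bound in (14) follows from (12). For (15), a positive exponent forces $\alpha,\beta\to0$ along the relevant subsequence, and we apply (12) in both orders. It remains to prove the lower bounds, for which we may assume $\Delta\ne0$.

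**A confirmation test.** Fix $0<\kappa'<\kappa$, take the trials from Proposition 5, and choose $\mathcal E'\in(\mathcal E_*,s/\kappa')$. For small $E'>0$, put $m=\lceil\mathcal E'/(lE')\rceil$. Repeated trials then use null energy at most $E'$ per call. By the classical Stein's lemma, they give a test with vanishing type I error and with type II exponent per call at least
$$\frac{s_m\ln\big(m/(c_0l^2)\big)-\ln2}{lm}\ \ge\ \kappa'E'\ln\frac1{E'}. \tag{16}$$
The inequality holds for all sufficiently small $E'$, because $s/\mathcal E'>\kappa'$.

We use this test in a guess-and-confirm scheme of the kind familiar from feedback coding [20]. Since $\mathcal N\ne\mathcal M$, some fixed input and measurement give different outcome distributions. Repeating them $\lceil\sqrt n\rceil$ times costs energy $o(n)$, and yields a guess that is correct with probability tending to one. Fix $\lambda\in(0,1)$.

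**Stein.** Fix $\gamma\in(1-\varepsilon,1)$. If the guess is $\mathcal N$, then with probability $\gamma$ run the confirmation test on $\lfloor n/2\rfloor$ calls, with $E'=2\lambda E/\gamma$. In all other cases, stop and reject.

The energies satisfy $\mathcal E_{\mathcal N}\le\lambda nE+o(n)$ and $\mathcal E_{\mathcal M}=o(n)$, the latter because $H$ is bounded. The type I error tends to $1-\gamma<\varepsilon$. By (16), the type II exponent is at least
$$\frac{\kappa'\lambda E}{\gamma}\ln\frac{\gamma}{2\lambda E}.$$
This proves (14), on letting first $E\to0$, and then $\kappa'\to\kappa$, $\lambda\to1$, and $\gamma\to1-\varepsilon$.

For the two-sided constraint, [1, Proposition 16] gives $(1-\varepsilon)\overline\zeta(\varepsilon,E)\le D^{\mathcal A}_{H,E}(\mathcal N\|\mathcal M)$. The lower bound in (13) follows.

**Chernoff.** Take $\kappa'$ below the minimum in (15), and construct a confirmation test for each hypothesis. Run the test for the guessed hypothesis on $\lfloor n/2\rfloor$ calls, with $E'=2\lambda E$. If it accepts, announce the guess. Otherwise, decide from $\lfloor n/3\rfloor$ further calls with the fixed input and measurement. For large $n$, this last step errs with probability at most $e^{-bn}$, where $b>0$ is independent of $E$.

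Under either hypothesis, the guess is correct and confirmed with probability tending to one. Both energies are therefore at most $\lambda nE+o(n)$. An error requires a false confirmation or an error in the last step. Hence
$$\underline\xi(E)\ge\min\Big\{\kappa'\lambda E\ln\frac1{2\lambda E},\ b\Big\},$$
which proves (15). ∎

## VII. Examples

### A. Comparison with a single call

Restricting (2) to $u=v$ gives the constant $\kappa_1=\|\Delta H^{-1/2}\|^2$. It limits the divergence without amortization.

**Proposition 12.** *For a regular pair that agrees on the vacuum,*
$$D_{H,E}(\mathcal N\|\mathcal M)\le\kappa_1E\ln(1/E)+O(E)\qquad(E\to0).$$

*Proof.* Put $V_1(z)=V_{\mathcal N}+(z-1)\Delta$. By Lemma 3 with $Z=I$ and the last step of Lemma 6, this family satisfies (9) for some constants $\theta$ and $c_1$.

Let $\psi$ be a pure input with energy at most $E\le1$. Put $b=\langle O_{\mathcal M}\psi|\Delta\psi\rangle$, so that $|b|\le2E/h$. By (1), we have $\langle V_{\mathcal N}\psi|\Delta\psi\rangle=b+\|\Delta\psi\|^2$. On the unit circle $|z-1|^2=-2\operatorname{Re}(z-1)$, and so
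$$\|V_1(z)\psi\|^2=1+2\operatorname{Re}[(z-1)b].$$
Thus $\varphi(z)=e^{-(z-1)b}V_1(z)\psi$ has norm at most one on the circle. Moreover,
$$\langle\varphi(1)|\varphi'(1)\rangle=\|\Delta\psi\|^2\le\kappa_1E.$$
Apply Lemma 8 to $\Psi(w)=R_{\theta^w}\varphi(E^{w/2})$, with $\lambda=e^{4|b|}(1+c_1E)$. The resulting bound is uniform in $\psi$ and proves the claim. ∎

### B. Generalized amplitude damping channels

Let $H=|1\rangle\langle1|$ on a qubit. The generalized amplitude damping channel with parameters $(\eta,p)$, in the convention of [1], acts as
$$|0\rangle\langle0|\mapsto\operatorname{diag}(1-w,w),\qquad |1\rangle\langle0|\mapsto\sqrt\eta\,|1\rangle\langle0|,\qquad w=(1-p)(1-\eta).$$
Its Choi state has full rank when $0\le\eta<1$ and $0<p<1$. Two such channels agree on the vacuum exactly when they have the same $w$. The coherent part is $O|1\rangle=\sqrt{\eta/(1-w)}\,|1\rangle\langle0|$, so
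$$\kappa=\frac{(\sqrt{\eta_{\mathcal N}}-\sqrt{\eta_{\mathcal M}})^2}{p_{\mathcal M}(1-\eta_{\mathcal M})},\qquad \kappa_1=\frac{(\sqrt{\eta_{\mathcal N}}-\sqrt{\eta_{\mathcal M}})^2}{1-w}.$$
For example, $w=1/4$, $\eta_{\mathcal N}=1/8$, and $\eta_{\mathcal M}=1/2$ give $\kappa=1/2$. Each factor of $1/n$ in the type II error then costs $2(1-\varepsilon)$ units of energy.

For distinct channels, Theorem 11 and Proposition 12 give
$$\liminf_{E\to0}\frac{D^{\mathcal A}_{H,E}(\mathcal N\|\mathcal M)}{D_{H,E}(\mathcal N\|\mathcal M)}\ge1+\frac{\eta_{\mathcal M}}{p_{\mathcal M}(1-\eta_{\mathcal M})}.$$
The right side is unbounded over this family.

### C. Replacer channels

If $\mathcal M$ replaces every input by a full-rank state, then $O_{\mathcal M}=0$ and $\kappa=\kappa_1$. This agrees with the energy-constrained amortization collapse in [1].

The order of the hypotheses matters. Setting $\eta_{\mathcal N}=0$ in the preceding example makes the *null* hypothesis a replacer channel. At low energy, the collapse then fails for every $\eta_{\mathcal M}>0$.

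## VIII. Conclusion & Outlook

Vacuum calls allow a discriminator to seize part of the environment, even when the two channels agree on the vacuum. For regular pairs, this leads to an error law with integer exponents at fixed null energy. It also gives a closed formula for the leading low-energy term of the amortized relative entropy.

We have not determined the decay in Theorem 10 exactly at the integer thresholds. For pairs that are not regular, our protocols remain valid, but the family in Lemma 6 can leave the Kraus span of $\mathcal M$, and we have no matching converse. The sharp law under a fixed total budget imposed on both hypotheses also remains open. Finally, Theorem 4 applies simultaneously to all channels with a given vacuum restriction, so it may be useful for estimation and for multiple hypotheses.

## References

[1] M. M. Wilde, M. Berta, C. Hirche, and E. Kaur, Amortized channel divergence for asymptotic quantum channel discrimination, arXiv:1808.01498.

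[2] X. Wang and M. M. Wilde, Resource theory of asymmetric distinguishability for quantum channels, arXiv:1907.06306.

[3] K. Fang, O. Fawzi, R. Renner, and D. Sutter, A chain rule for the quantum relative entropy, arXiv:1909.05826.

[4] Y. Xu and K. Fang, Finite attainment and efficient computation of regularized quantum channel relative entropy, arXiv:2611.02425.

[5] Z. Huang, L. Lami, V. Singh, and M. M. Wilde, Efficiently computable strategies and limits for bosonic channel discrimination, arXiv:2603.19911.

[6] S. Lloyd, Enhanced sensitivity of photodetection via quantum illumination, Science 321, 1463 (2008).

[7] A. Pannu, A. S. Helmy, and H. El Gamal, Error free quantum target finding: When sequential detection meets high dimensional entanglement, arXiv:2308.13045.

[8] M. M. Wilde, M. Tomamichel, S. Lloyd, and M. Berta, Gaussian hypothesis testing and quantum illumination, Phys. Rev. Lett. 119, 120501 (2017).

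[9] G. De Palma and J. Borregaard, Minimum error probability of quantum illumination, Phys. Rev. A 98, 012101 (2018).

[10] S. Massar, G. Mitchison, and S. Pironio, Minimal absorption measurements, arXiv:quant-ph/0102116.

[11] M. Hasenöhrl and M. M. Wolf, "Interaction-free" channel discrimination, Ann. Henri Poincaré 23, 3331 (2022).

[12] A. Belovs and D. Yolcu, One-way ticket to Las Vegas and the quantum adversary, arXiv:2301.02003.

[13] A. Anshu, V. K. Devabathini, and R. Jain, Quantum communication using coherent rejection sampling, Phys. Rev. Lett. 119, 120506 (2017).

[14] N. Gisin, N. Linden, S. Massar, and S. Popescu, Error filtration and entanglement purification for quantum communication, Phys. Rev. A 72, 012338 (2005).

[15] G. Chiribella and H. Kristjánsson, Quantum Shannon theory with superpositions of trajectories, Proc. R. Soc. A 475, 20180903 (2019).

[16] D. Sutter, M. Berta, and M. Tomamichel, Multivariate trace inequalities, Commun. Math. Phys. 352, 37 (2017).

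[17] C. A. Fuchs and C. M. Caves, Mathematical techniques for quantum communication theory, Open Syst. Inf. Dyn. 3, 345 (1995).

[18] F. Hiai and D. Petz, The proper formula for relative entropy and its asymptotics in quantum probability, Commun. Math. Phys. 143, 99 (1991).

[19] L. V. Ahlfors, *Conformal Invariants* (McGraw-Hill, 1973), Chapter 1.

[20] H. Yamamoto and K. Itoh, Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback, IEEE Trans. Inf. Theory 25, 729 (1979).
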